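\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\rm(\roman*)},nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\lin}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gr}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{Prox}

\title{Convergence and $o(1/k)$ rates for PDHG on semialgebraic problems
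with attained infimal displacement vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual hybrid gradient method (PDHG) iterates an averaged operator $T$,
and the differences $z_k-z_{k+1}$ of its iterates tend to the infimal displacement
vector $v$. Jiang, Moursi and Vavasis proved that the shifted iterates $z_k+kv$
converge for quadratic programs. We prove that they converge for every averaged
operator on a finite-dimensional space that is definable in an o-minimal structure
and satisfies $v\in\ran(\Id-T)$. If $T$ is moreover semialgebraic, as it is in
second-order cone and semidefinite programming, then
$\norm{z_k-z_{k+1}-v}=o(1/k)$, in place of the general bound $o(1/\sqrt k)$. If
such a $T$ has a fixed point, the rate is $O(k^{-1-\theta})$ for an
instance-dependent $\theta>0$, so the orbit has finite length. Neither strict
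complementarity nor nondegeneracy is assumed. The results cover every instance of
the ellipsoid separation problem. Without definability, the shifted iterates can
fail to converge even for a point and a compact convex set in $\RR^3$.
\end{abstract}

\section{Introduction}

Splitting methods are applied to very large convex programs, often before it is
known whether a solution exists. A prominent example is the primal-dual hybrid
gradient method (PDHG) of Chambolle and Pock \cite{CP}. Throughout,
\[
\boxed{\text{$X$ and $Y$ are finite-dimensional real Hilbert spaces and
$\lin\colon X\to Y$ is linear.}}
\]
Let $f$ and $g$ be proper lower semicontinuous convex functions on $X$ and $Y$, and
let $\sigma,\tau>0$ satisfy $\sigma\tau\norm{\lin}^2<1$. To minimize
$f(x)+g(\lin x)$, PDHG updates $z_k=(x_k,y_k)$ by
\begin{equation}\label{e:pdhg}
x_{k+1}=\prox_{\sigma f}(x_k-\sigma\lin^*y_k),\qquad
y_{k+1}=\prox_{\tau g^*}\big(y_k+\tau\lin(2x_{k+1}-x_k)\big).
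\end{equation}
This has the form $z_{k+1}=Tz_k$, where $T$ is firmly nonexpansive for a suitable
inner product on $X\times Y$. In particular, $T$ is \emph{averaged}, i.e., a strict
convex combination of $\Id$ and a nonexpansive mapping.

The \emph{infimal displacement vector} $v$ of an averaged operator $T$ is the
element of least norm in $\overline{\ran}(\Id-T)$. It is classical that
\begin{equation}\label{e:pazy}
z_k/k\to-v\quad\text{and}\quad z_k-z_{k+1}\to v
\end{equation}
(see \cite{Pazy,BBR}). We call $v$ \emph{attained} if $v\in\ran(\Id-T)$. This is the
case when $T$ has a fixed point, and then $v=0$. When $v$ is attained, two questions
arise. Do the \emph{shifted iterates} $z_k+kv$ converge? And how fast does
$z_k-z_{k+1}$, the quantity that a solver monitors, approach $v$?

Concerning the first question, Bauschke and Moursi \cite{BM16} showed that the
shifted iterates are Fej\'er monotone, and that they converge when $T$ is affine.
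Bauschke, Dao and Moursi \cite{BDM} proved convergence when $\fix(v+T)$ has
codimension at most one, which settles the plane and leaves higher dimensions open.
For PDHG, Applegate et al.\ \cite{ADLL} proved convergence for linear programs.
Jiang, Moursi and Vavasis \cite{JMV} computed $\overline{\ran}(\Id-T)$ and extended
the convergence result to quadratic programs. For a class of conic feasibility
problems that includes ellipsoid separation, they obtained convergence of the
primal component $x_k$ only. See \cite{BM17} for the analogous result on
Douglas--Rachford shadows, and \cite{HV} for further work on ellipsoid separation.

Concerning the second question, the general bound is
$\norm{z_k-z_{k+1}-v}=o(1/\sqrt k)$, and its exponent is sharp in infinite
dimensions \cite{DY}. The order $1/k$ is reached by the normalized iterates
\cite{ADLL} and by accelerated schemes \cite{PR}. For consistent semialgebraic
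problems, H\"older error bounds give polynomial rates \cite{BLT}, but the resulting
exponent for $\norm{z_k-z_{k+1}}$ falls to $1/2$ as the H\"older exponent tends to
zero. Local linear convergence on conic programs is known under additional
regularity assumptions \cite{DLY,XJ}. The Kurdyka--\L ojasiewicz method
\cite{Kur,AB} proves that orbits have finite length, but it relies on a function
that decreases as in gradient descent, which saddle-point iterations do not provide.

Let $T$ be an averaged operator on a finite-dimensional space, with $v$ attained.
We prove the following.
\begin{enumerate}
\item If $T$ is definable in an o-minimal structure, then $(z_k+kv)_{k\in\NN}$
converges (see Theorem~\ref{t:conv} below).
\item If $T$ is semialgebraic, then $\norm{z_k-z_{k+1}-v}=o(1/k)$. If also $v=0$,
the rate is $O(k^{-1-\theta})$ for some $\theta>0$ (see Theorem~\ref{t:rate} below).
These rates are asymptotic, and the constants depend on $T$ and $z_0$. The exponent
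$1$ is optimal for the class (see Example~\ref{ex:sharp} below).
\item For PDHG applied to $\lin x=b$, $x\in C$, with $C$ nonempty, closed, convex
and definable, attainment is also necessary for convergence of the shifted iterates.
It holds for every ellipsoid separation problem (see Theorem~\ref{t:feas} and
Corollary~\ref{c:ell} below).
\item Definability cannot be dropped from (i), even for PDHG applied to a point and
a compact convex subset of $\RR^3$ (see Example~\ref{ex:spiral} below).
\end{enumerate}
The obstacle in both (i) and (ii) is a rotation that slows down without being
damped. Definability makes such a rotation reappear at a neighbouring scale with a
different angular speed. We show that the two copies cannot both lie in the graph of
one monotone operator.

\medskip\noindent\textbf{Organization.}
Section~\ref{s:prelim} collects basic estimates and facts on definable sets.
Sections~\ref{s:conv} and~\ref{s:rate} prove the convergence and rate theorems.
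Section~\ref{s:pdhg} specializes them to PDHG and states the counterexample, which
is constructed in Appendix~\ref{app}.

\section{The shifted iterates of an averaged operator}\label{s:prelim}

In Sections~\ref{s:prelim}--\ref{s:rate} we assume that
\[
\boxed{\text{$Z$ is a real Hilbert space of dimension $n<\infty$, $T\colon Z\to Z$
is averaged, and $v\in\ran(\Id-T)$.}}
\]
After translating the origin we have $v=-T0$. We set
\[
\boxed{e:=-v,\qquad G:=\Id-T-v,\qquad G_t:=G(te+\cdot),\qquad T_t:=\Id-G_t
\qquad(t\ge0).}
\]
Then $G0=0$. Because $T$ is averaged, there exists $\beta>1/2$ such that
\begin{equation}\label{e:coco}
(\forall z,z'\in Z)\quad\scal{Gz-Gz'}{z-z'}\ge\beta\norm{Gz-Gz'}^2 .
\end{equation}
We refer to \cite{BC} for this and for other standard facts on monotone operators.

\subsection{Basic estimates}

\begin{lemma}\label{l:G}
Let $t\ge0$ and $w,w'\in Z$. Then the following hold:
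\begin{enumerate}
\item $\scal{G_tw}{e}\le0$ and
$\beta\norm{G_tw}^2-t\scal{G_tw}{e}\le\scal{G_tw}{w}$. In particular, $G_t0=0$.
\item $\scal{G_tw-G_{2t}w'}{w-w'}\ge-\scal{G_tw}{w}$.
\item $T_t$ is nonexpansive, $T_t0=0$, and $\norm{G_tT_tw}\le\norm{G_tw}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The first inequality holds because $v$ is the projection of $0$ onto the convex
set $\overline{\ran}(\Id-T)$. The second is \eqref{e:coco} for the points $te+w$ and
$0$.
(ii): By monotonicity at $te+w$ and $2te+w'$, the left side is at least
$t\scal{G_tw}{e}-t\scal{G_{2t}w'}{e}$. Now apply (i).
(iii): We have $T_tw=T(te+w)-(t+1)e$ and $G_tT_tw=T_tw-T_t^2w$.
\end{proof}

Fix $z_0\in Z$ and let $z_k=T^kz_0$. We use the notation
\begin{gather*}
w_k:=z_k+kv,\qquad u_k:=z_k-z_{k+1}-v,\qquad a_k:=-\scal{u_k}{e}\ge0,\\
\nu_k:=\big(\norm{u_k}^2+2a_k\big)^{1/2},\qquad
Q(k,l):=\scal{z_k-z_l}{u_k-u_l}\ge0 .
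\end{gather*}
Thus $u_k=Gz_k=G_kw_k$, $\;w_{k+1}=w_k-u_k=T_kw_k$, and
$\nu_k^2=\norm{z_k-z_{k+1}}^2-\norm v^2$.

\begin{lemma}\label{l:orbit}
The following hold:
\begin{enumerate}
\item $(\norm{w_k})_{k\in\NN}$ is nonincreasing. The series $\sum\norm{u_k}^2$,
$\sum ka_k$ and $\sum\scal{u_k}{w_k}$ have nonnegative terms and converge.
\item $(\nu_k)_{k\in\NN}$ is nonincreasing and tends to $0$.
\item For all $K,j\in\NN$ we have $\sum_{k\ge K}Q(k,k+j)\le C_0j^2\nu_K^2$, where
$C_0:=\beta/(2\beta-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By Lemma~\ref{l:G}(i),
\[
\norm{w_k}^2-\norm{w_{k+1}}^2=2\scal{u_k}{w_k}-\norm{u_k}^2
\ge(2\beta-1)\norm{u_k}^2+2ka_k .
\]
(ii): Use (i) and the nonexpansiveness of $T$.
(iii): By \eqref{e:coco}, the number $\norm{z_{k+j}-z_k}^2$ drops by at least
$Q(k,k+j)/C_0$ when $k$ increases by one. At $k=K$ it is at most
$j^2(\norm e^2+\nu_K^2)$. It never falls below $j^2\norm e^2$, because
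$\scal{z_{k+j}-z_k}{e}\ge j\norm e^2$.
\end{proof}

\subsection{Definable and semialgebraic mappings}

``Definable'' means definable, with real parameters, in a fixed o-minimal structure
on the real field. A mapping is definable if its graph is. The semialgebraic sets
form such a structure, and there is a larger one in which $\exp$ is definable.
Every set described from definable sets by a first-order formula is definable.

\begin{fact}\label{f:omin}
The following hold:
\begin{enumerate}
\item A definable family of nonempty sets has a definable selection.
\item The domain of a definable real function of one variable splits into finitely
many points and open intervals on which the function is $C^2$ and either constant or
strictly monotone. In a definable family, the number of pieces is uniformly bounded.
\item For large $t$, a semialgebraic function of $t$ is the sum of a convergent
Puiseux series $\sum_{m\ge m_0}c_mt^{-m/p}$.
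\item If $\phi,\psi$ are continuous semialgebraic functions on a compact set and
$\psi^{-1}(0)\subseteq\phi^{-1}(0)$, then $|\phi|\le C|\psi|^\alpha$ for some
$C,\alpha>0$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite{vdDM} and \cite{BCR}.
\end{proof}

By (ii), a bounded definable curve $\gamma\colon[t_0,+\infty[\,\to Z$ has a limit
$\gamma(\infty)$, and
\begin{equation}\label{e:bv}
\sum_k\norm{\gamma(k+1)-\gamma(k)}<\infty .
\end{equation}

\section{Convergence of the shifted iterates}\label{s:conv}

In this section we assume that
\[
\boxed{\text{$T$ is definable.}}
\]
Let $\Omega$ be the set of cluster points of $(w_k)_{k\in\NN}$. By
Lemma~\ref{l:orbit}(i), it is nonempty and compact, and all its points have the same
norm. A \emph{gauge} is a positive definable function $\mu(t)$, defined for large
$t$. For a gauge $\mu$ we set
\[
E_t^\mu:=\{w\in Z\mid\norm w\le\norm{w_0}+1,\ \norm{G_tw}\le\mu(t)\},\qquad
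d_\mu(w):=\lim_{t\to\infty}\dist(w,E^\mu_t).
\]
The sets $E_t^\mu$ are compact and contain $0$. The limit exists by
Fact~\ref{f:omin}(ii). The next proof selects an extremal definable curve, an idea
taken from Kurdyka \cite{Kur} and from Daniilidis and Drusvyatskiy \cite{DD}.

\begin{lemma}\label{l:const}
Let $\mu$ be a gauge. Then $\dist(w_k,E_k^\mu)$ converges, and its limit equals
$d_\mu(w)$ for every $w\in\Omega$.
\end{lemma}
\begin{proof}
Select definably a point $\gamma(t)\in E^\mu_t$ that is farthest from
$E^\mu_{t+1}$. Since $\gamma(t+1)\in E^\mu_{t+1}$, every point of $E^\mu_t$ lies
within $\norm{\gamma(t+1)-\gamma(t)}$ of $E^\mu_{t+1}$. By Lemma~\ref{l:G}(iii),
$T_k$ is nonexpansive and maps $E^\mu_k$ into itself. Hence
\[
\dist(w_{k+1},E^\mu_{k+1})\le\dist(w_k,E^\mu_k)+\norm{\gamma(k+1)-\gamma(k)},
\]
and convergence follows from \eqref{e:bv}. To identify the limit, pass to a
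subsequence along which $w_k\to w$.
\end{proof}

We next rescale $G_t$ by a gauge. Part (ii) of the following lemma is what excludes
rotation.

\begin{lemma}\label{l:limit}
Let $\mu$ be a gauge. Define $B_\mu\colon Z\rightrightarrows Z$ by declaring that
$p\in B_\mu q$ if there is a definable curve $\gamma(t)\to q$ with
$G_t\gamma(t)/\mu(t)\to p$. Then the following hold:
\begin{enumerate}
\item $B_\mu$ is maximally monotone. If $\mu'\ge\mu$ is a gauge, then
$\dom B_\mu\subseteq\dom B_{\mu'}$.
\item Suppose that $\mu(2t)/\mu(t)\to\kappa\in\,]0,1[$, that $p\in B_\mu q$, and that
$\scal pq=0$. Then $\scal{p}{q-q'}\ge0$ for every $q'\in\dom B_\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The resolvents $R_t=(\Id+G_t/\mu(t))^{-1}$ are firmly nonexpansive, fix $0$, and
depend definably on $t$. They therefore converge pointwise to a firmly nonexpansive
$R\colon Z\to Z$. If $p\in B_\mu q$ with curve $\gamma$, then passing to the limit in
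$\gamma(t)=R_t(\gamma(t)+G_t\gamma(t)/\mu(t))$ gives $q=R(q+p)$. Conversely, if
$q=R(q+p)$, the curve $\gamma(t)=R_t(q+p)$ shows that $p\in B_\mu q$. Thus
$B_\mu=R^{-1}-\Id$, which is maximally monotone by Minty's theorem. The inclusion of
domains holds because $\mu/\mu'$ has a finite limit.

(ii): Let $p'\in B_\mu q'$, and let $\gamma,\gamma'$ be curves for $(q,p)$ and
$(q',p')$. Apply Lemma~\ref{l:G}(ii) with $w=\gamma(t)$ and $w'=\gamma'(2t)$, divide
by $\mu(t)$, and let $t\to\infty$. This gives
$\scal{p-\kappa p'}{q-q'}\ge-\scal pq=0$. By maximality, $\kappa^{-1}p\in B_\mu q$.
This vector is again orthogonal to $q$, so $\kappa^{-j}p\in B_\mu q$ for all
$j\in\NN$. Therefore $\scal{p-\kappa^jp'}{q-q'}\ge0$, and we let $j\to\infty$.
\end{proof}

\begin{theorem}\label{t:conv}
Let $T$ be a definable averaged operator on a finite-dimensional real Hilbert space,
and suppose that $v\in\ran(\Id-T)$. Then $(T^kz_0+kv)_{k\in\NN}$ converges for every
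$z_0$.
\end{theorem}
\begin{proof}
Fix $\bar w\in\Omega$. For $0<\delta\le1$ set
$\mu_\delta(t):=\min\{\norm{G_tw}\mid\norm{w-\bar w}\le\delta\}$.

Suppose first that $\sum_k\mu_\delta(k)<\infty$ for every $\delta$. Let $\gamma(t)$ be
a definable minimizer. Then
\[
\norm{w_{k+1}-\gamma(k+1)}\le\norm{w_k-\gamma(k)}+\mu_\delta(k)
+\norm{\gamma(k+1)-\gamma(k)} .
\]
By \eqref{e:bv}, $\norm{w_k-\gamma(\infty)}$ converges, necessarily to
$\norm{\bar w-\gamma(\infty)}\le\delta$. Thus
$\limsup\norm{w_k-\bar w}\le2\delta$ for every $\delta$, and $w_k\to\bar w$.

Otherwise $\sum_k\mu_\delta(k)=\infty$ for all small $\delta$, since $\mu_\delta$
increases as $\delta$ decreases. These functions $\mu_\delta$ are gauges. We derive a
contradiction in three steps.

\smallskip
\textsc{Claim 1:} For some such $\delta$, the gauge $\mu=\mu_\delta$ satisfies
$\mu(t)\to0$, $\;\mu(2t)/\mu(t)\to\kappa\in\,]0,1[$, and
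$\Omega\subseteq V:=\operatorname{span}\dom B_\mu$.

Indeed, $d_{\mu_\delta}(\bar w)\le\delta$, so Lemma~\ref{l:const} gives
$d_{\mu_\delta}(w)\le\delta$ for all $w\in\Omega$. A definable selection of points of
$E_t^{\mu_\delta}$ nearest to $w$ converges to a point of $\dom B_{\mu_\delta}$. Hence
$\dist(w,\dom B_{\mu_\delta})\le\delta$. By Lemma~\ref{l:limit}(i), the spans of these
domains increase as $\delta\downarrow0$, so they equal one subspace $V$ for all small
$\delta$. It follows that $\Omega\subseteq V$. Fix such a $\delta$ and put
$\mu=\mu_\delta$.

Since $\sum\norm{u_k}^2<\infty$, we have $\norm{u_k}\le k^{-1/2}$ infinitely often.
Lemma~\ref{l:const}, applied to the gauge $t^{-1/2}$, then shows that
$\mu(t)\le t^{-1/2}$ for large $t$. The limit $\kappa\in[0,+\infty]$ exists by
Fact~\ref{f:omin}(ii), and this bound forces $\kappa\le2^{-1/2}$. Moreover, $\mu$ is
eventually decreasing and $\sum\mu(k)=\infty$, so the condensation test forces
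$\kappa\ge1/2$.

\smallskip
\textsc{Claim 2:} There is a function $\omega\colon[0,1]\to\Omega$ of bounded
variation such that, for all $(q,p)\in\gra B_\mu$ and $0\le s<s'\le1$,
\begin{equation}\label{e:evi}
\scal{\omega(s')-\omega(s)}{q}\ge\int_s^{s'}\scal{p}{\omega(r)-q}\,dr .
\end{equation}

Let $\gamma$ be a curve for $(q,p)$ and write $\gamma_k=\gamma(k)$. The monotonicity
of $G_k$ yields
\begin{align*}
\scal{w_{k+1}}{\gamma_{k+1}}-\scal{w_k}{\gamma_k}
&=-\scal{u_k}{\gamma_k}+\scal{w_{k+1}}{\gamma_{k+1}-\gamma_k}\\
&\ge\scal{G_k\gamma_k}{w_k-\gamma_k}-\scal{u_k}{w_k}
+\scal{w_{k+1}}{\gamma_{k+1}-\gamma_k}.
\end{align*}
The first term in the last line equals $\mu(k)(\scal{p}{w_k-q}+o(1))$. The other two
are absolutely summable, by Lemma~\ref{l:orbit}(i) and \eqref{e:bv}. Let
$s_k=\sum_{j<k}\mu(j)$, so that $s_k\to\infty$ and $s_{k+1}-s_k\to0$. Define $W=w_k$
on $[s_k,s_{k+1}[$, and let $W_m=W(m+\cdot)$ on $[0,1]$. Summing the displayed
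inequality shows that $W_m$ satisfies \eqref{e:evi} up to an error that tends to $0$
as $m\to\infty$, uniformly in $s$ and $s'$.

In particular, for a suitable constant $C$, the function
$s\mapsto\scal{W_m(s)}{q}+Cs$ is uniformly within $o(1)$ of a nondecreasing function,
namely its running supremum. Let $q$ range over a basis of $V$ contained in
$\dom B_\mu$, and note that $\dist(w_k,V)\le\dist(w_k,\Omega)\to0$. By Helly's
selection theorem, a subsequence of $(W_m)$ converges pointwise to a function
$\omega\colon[0,1]\to\Omega$ of bounded variation. Dominated convergence gives
\eqref{e:evi} for every $(q,p)\in\gra B_\mu$.

\smallskip
\textsc{Claim 3:} $B_\mu$ has a zero in $\Omega$.

Let $D\subseteq\,]0,1[$ be the set of points at which $\omega$ is differentiable. It
has full measure. Let $s\in D$. Since $\norm\omega$ is constant,
$\scal{\dot\omega(s)}{\omega(s)}=0$. Dividing \eqref{e:evi} by $s'-s$ and letting
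$s'\downarrow s$, we obtain
\[
(\forall(q,p)\in\gra B_\mu)\quad\scal{-\dot\omega(s)-p}{\omega(s)-q}\ge0 .
\]
Hence $-\dot\omega(s)\in B_\mu\omega(s)$, and in particular
$\omega(D)\subseteq\dom B_\mu$. Lemma~\ref{l:limit}(ii) now gives
$\scal{-\dot\omega(s)}{\omega(s)-\omega(s')}\ge0$ for all $s'\in D$. Dividing by
$s-s'$ and letting $s'\uparrow s$ in $D$ yields $\dot\omega(s)=0$. This proves the
claim.

\smallskip
At the zero provided by Claim 3 we have $d_{\mu/2}=0$. By Lemma~\ref{l:const},
$d_{\mu/2}(\bar w)=0$. Thus $\mu(t)=\mu_\delta(t)\le\mu(t)/2$ for large $t$, which is
absurd.
\end{proof}

\section{The rate of convergence to the infimal displacement vector}\label{s:rate}

We shall count the steps whose size is comparable to a given number $\mu>0$.
Lemma~\ref{l:count} shows that if there are many, then the orbit contains four points
that behave like points of an almost undamped rotation. Proposition~\ref{p:twist}
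shows that a semialgebraic operator leaves little room for such points.

\subsection{Counting steps of a given size}

The next lemma does not use definability.

\begin{lemma}\label{l:count}
There exist $\eps\in\,]0,1/16]$ and $C_1>0$, depending only on $n$ and $\beta$, with
the following property. Let $K\in\NN$, let $\mu>0$ satisfy $\mu\ge\nu_K$, and set
\[
\rho:=\sup_{i,l\ge K}\norm{w_i-w_l},\qquad
\mathcal S:=\{J\in\{4,8,16,\dots\}\mid J\mu\le\rho/\eps\}.
\]
Let $\mathcal E\subseteq\NN$ be finite, and let $\Lambda_J\in\,]0,+\infty]$ for
$J\in\mathcal S$. Call $k\ge K$ \emph{flat} if, for every $J\in\mathcal S$ and all
integers $i_1,\dots,i_4\in[k,k+J[\,\smallsetminus\,\mathcal E$,
\begin{equation}\label{e:flat}
\max_{l,m}Q(i_l,i_m)\le\Lambda_JJ^2\mu^3\quad\Longrightarrow\quad
|\scal{w_{i_1}-w_{i_2}}{u_{i_3}-u_{i_4}}|<\eps J\mu^2 .
\end{equation}
Then the number of flat $k$ with $\norm{u_k}\ge\mu/4$ is at most
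$C_1\big(|\mathcal E|+\mu^{-1}\sum_{J\in\mathcal S}\Lambda_J^{-1}\big)$.
\end{lemma}
\begin{proof}
All indices below are at least $K$, so $\norm{u_i}\le\mu$. Call $i$ \emph{bad} if
$i\in\mathcal E$, or if for some $J\in\mathcal S$ more than $\eps J$ indices $l$
satisfy $|l-i|\le J$ and $Q(i,l)>\Lambda_JJ^2\mu^3$. By Lemma~\ref{l:orbit}(iii), the
sum of $Q(i,l)$ over all pairs with $|l-i|\le J$ is at most $2C_0J^3\mu^2$. Hence the
number of bad indices is at most
\[
H:=|\mathcal E|+\frac{2C_0}{\eps\mu}\sum_{J\in\mathcal S}\Lambda_J^{-1}.
\]
Call $k$ \emph{crowded} if some interval $[k,k+j[$ contains more than $\eps j$ bad
indices. Choosing such intervals from left to right, as in the proof of the one-sided
Hardy--Littlewood inequality, we cover the crowded indices by disjoint intervals of
total length at most $H/\eps$. It therefore suffices to show that, for $\eps$ small
in terms of $n$, every flat $k$ with $\norm{u_k}\ge\mu/4$ is crowded.

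Suppose that such a $k$ is not crowded. Since $\rho\ge\mu/4$, we have
$4\in\mathcal S$. For $j\ge1$ set
\[
b_j:=\frac1{j^2}\sum_{i=0}^{j-1}(w_{k+i}-w_{k+j+i}).
\]
Then $b_1=u_k$ and $\norm{b_j}\le\rho/j$. Moreover, $b_j=\sum_i\pi_j(i)u_i$ for a
probability vector $\pi_j$ on $[k,k+2j[$ whose entries are at most $1/j$.

Let $J=4j\in\mathcal S$ and $1\le j'\le2j$. Draw four independent indices: $i_1$
uniformly from $[k,k+j[$, $\,i_2$ uniformly from $[k+j,k+2j[$, $\,i_3$ from
$\pi_{j'}$, and $i_4$ from $\pi_j$. The random variable
$\xi=\scal{w_{i_1}-w_{i_2}}{u_{i_3}-u_{i_4}}$ has mean $j\scal{b_j}{b_{j'}-b_j}$, and
$|\xi|\le2J\mu^2$.

Each of the four indices is bad with probability at most $2\eps$. Each of the six
pairs contains one of $i_1,i_2,i_4$, whose point masses are at most $4/J$.
Conditionally on the other member not being bad, the pair therefore violates the
premise of \eqref{e:flat} with probability at most $4\eps$. Thus $|\xi|<\eps J\mu^2$
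with probability at least $1-32\eps$, and consequently
\begin{equation}\label{e:gram}
\big|\scal{b_j}{b_{j'}}-\norm{b_j}^2\big|\le260\,\eps\mu^2
\qquad(4j\in\mathcal S,\ 1\le j'\le2j).
\end{equation}

Let $j$ run through the integers with $4j\in\mathcal S$ in increasing order. The
number $\norm{b_j}^2/\mu^2$ starts at a value of at least $1/16$ and ends at a value
of at most $64\eps^2$. By \eqref{e:gram} for the pairs $(j,2j)$ and $(2j,j)$, it
changes by at most $520\eps$ in each step. Put $h=1/(16(n+1))$. For $1\le l\le n+1$,
let $j_l$ be the largest such $j$ with $\norm{b_j}^2\ge lh\mu^2$. If $64\eps^2<h$,
then $j_1\ge\dots\ge j_{n+1}$ and \eqref{e:gram} gives
\[
\big|\mu^{-2}\scal{b_{j_l}}{b_{j_m}}-h\min\{l,m\}\big|\le780\,\eps .
\]
The matrix $(\min\{l,m\})_{l,m}$ is nonsingular. For small $\eps$, the $n+1$ vectors
$b_{j_l}$ are therefore linearly independent, which is impossible.
\end{proof}

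\subsection{Twisted quadruples}

For the rest of this section $\eps$ is as in Lemma~\ref{l:count}, and
\[
\boxed{\text{$T$ is semialgebraic.}}
\]
Fix $c\in\,]0,1]$. A \emph{type} is a tuple of reals $(N,\mu,J,\eta,\Lambda)$ with
\[
\mu>0,\qquad N\ge c/\mu,\qquad1\le J\le1/\mu,\qquad0<\eta\le\eps c/2,\qquad
\Lambda\ge2 .
\]
Given $(t_i,q_i)\in\RR\times Z$ for $1\le i\le4$, put $\zeta_i=t_ie+q_i$,
$\,p_i=G\zeta_i$ and $\alpha_i=-\scal{p_i}{e}\ge0$. A double index denotes a
difference, e.g., $q_{il}=q_i-q_l$. We call the quadruple \emph{twisted}, of type
$(N,\mu,J,\eta,\Lambda)$, if for all $i,l$
\begin{gather}
t_i\in[N,3N],\quad|t_{il}|\le J,\quad\norm{q_i}\le\norm{w_0},\quad
\norm{q_{il}}\le J\mu,\quad\norm{p_i}\le\mu,\quad N\alpha_i\le\eta\mu,
\label{e:tw1}\\
\scal{\zeta_{il}}{p_{il}}\le\Lambda J^2\mu^3,\qquad
|\scal{q_{12}}{p_{34}}|\ge\eps J\mu^2 .\label{e:tw2}
\end{gather}
These conditions are semialgebraic, and they persist when $\eta$ or $\Lambda$
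increases.

\begin{proposition}\label{p:twist}
The following hold:
\begin{enumerate}
\item For every $\Lambda\ge2$ there exists $\eta\in\,]0,\eps c/2]$ such that no type
$(N,\mu,J,\eta,\Lambda)$ with $J\mu\le\eta$ admits a twisted quadruple.
\item There exists $C_2$ such that, for all $N,\mu,\eta,\Lambda$, at most
$C_2\ln\Lambda$ powers of two $J$ give a type $(N,\mu,J,\eta,\Lambda)$ that admits a
twisted quadruple.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{e:tw1}, the vector of normalized coordinates
\[
\chi:=\Big(\frac{t_i}N,\ \frac{t_{il}}J,\ q_i,\ \frac{q_{il}}{J\mu},\
\frac{p_i}\mu,\ \frac{N\alpha_i}\mu\Big)_{i,l}
\]
is bounded over all twisted quadruples.

\smallskip
\textsc{Claim:} Fix $\Lambda$. There is no sequence of $C^2$ families of twisted
quadruples and their types, indexed by $s\in[-1,1]$, such that $J(s)=J(0)\exp(s)$,
such that $J\mu$, $\dot\chi$ and $\ddot\chi$ tend uniformly to $0$, and such that
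either
\begin{enumerate}[label={\rm(\alph*)}]
\item $N$ and $\mu$ do not depend on $s$, or
\item $\eta\to0$ uniformly, and the first two derivatives of $\ln N$ and $\ln\mu$ are
uniformly bounded.
\end{enumerate}

Suppose that there is one. Asymptotic notation refers to this sequence, and
quantities without an argument are evaluated at $s=0$. By monotonicity,
\begin{align*}
0\le\phi_{i,l}(s)&:=\scal{\zeta_i-\zeta_l(s)}{p_i-p_l(s)}\\
&\phantom{:}=\scal{q_i-q_l(s)}{p_i-p_l(s)}-(t_i-t_l(s))(\alpha_i-\alpha_l(s)).
\end{align*}
In the first product, the factors are $o(1)$ and $O(\mu)$ in $C^2[-1,1]$. In case
(a), the factors of the second product are $O(N)$ and $O(\mu/N)$, and their first two
derivatives are $o(N)$ and $o(\mu/N)$. In case (b), these factors are $O(N)$ and
$o(\mu/N)$ in $C^2[-1,1]$. In both cases $\sup|\ddot\phi_{i,l}|=o(\mu)$.

Since $\phi_{i,l}\ge0$, Taylor's formula gives
$|\dot\phi_{i,l}(0)|\le\phi_{i,l}(0)/h+h\sup|\ddot\phi_{i,l}|$ for $0<h\le1$. Take
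$h=LJ\mu$, where $L\to\infty$ sufficiently slowly. By \eqref{e:tw2}, both
$\phi_{i,l}(0)$ and $\dot\phi_{i,l}(0)$ are then $o(J\mu^2)$. Now
\[
(\phi_{4,1}-\phi_{3,1}-\phi_{4,2}+\phi_{3,2})(s)
=\scal{\zeta_{12}(s)}{p_{34}}+\scal{\zeta_{34}}{p_{12}(s)} .
\]
Evaluating this function and its derivative at $0$, we obtain
\begin{align}
\scal{q_{12}}{p_{34}}+\scal{q_{34}}{p_{12}}-t_{12}\alpha_{34}-t_{34}\alpha_{12}
&=o(J\mu^2),\label{e:iso0}\\
\scal{\dot q_{12}}{p_{34}}+\scal{q_{34}}{\dot p_{12}}
-\dot t_{12}\alpha_{34}-t_{34}\dot\alpha_{12}&=o(J\mu^2).\label{e:iso1}
\end{align}
Let $m=\dot\mu/\mu$. In both cases $m$ is bounded and $m\eta\to0$. Because
$\dot\chi\to0$ and $N\ge c/\mu$,
\[
\dot q_{12}=(1+m)q_{12}+o(J\mu),\quad\dot p_{12}=mp_{12}+o(\mu),\quad
\dot t_{12}=t_{12}+o(J),\quad\dot\alpha_{12}=o(\mu^2).
\]
Also $|\alpha_{il}|\le\eta\mu^2/c$. Subtracting $m$ times \eqref{e:iso0} from
\eqref{e:iso1} therefore yields
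\[
\scal{q_{12}}{p_{34}}=t_{12}\alpha_{34}+o(J\mu^2).
\]
Since $|t_{12}\alpha_{34}|\le\eps J\mu^2/2$, this contradicts \eqref{e:tw2} and
proves the claim.

\smallskip
(i): Suppose that the statement fails for $\Lambda$. Select, semialgebraically in
$\eta$, a type with $J\mu\le\eta$ and a twisted quadruple of that type. By
\eqref{e:tw1} and \eqref{e:tw2} we have $\norm{p_{34}}\ge\eps\mu$, so \eqref{e:coco}
gives $\beta\eps^2\le\Lambda J^2\mu\le\Lambda J\eta$. Hence $J\to\infty$ as
$\eta\downarrow0$, and we may use $J$ as the parameter. By Fact~\ref{f:omin}(iii),
$\chi$, $N$ and $\mu$ are Puiseux series in $1/J$. Differentiate them with respect to
$\ln J$. The first two derivatives of the bounded function $\chi$ tend to $0$, and
those of $\ln N$ and $\ln\mu$ stay bounded. Restricting $\ln J$ to intervals of
length two that move to infinity gives a sequence as in (b), a contradiction.

\smallskip
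(ii): We may take $\eta=\eps c/2$. Let $\mathcal J(N,\mu,\Lambda)$ be the set of reals
$J$ that admit a twisted quadruple, and select such a quadruple semialgebraically in
$(N,\mu,\Lambda,J)$. Differentiation with respect to $\ln J$ is the operator
$J\partial_J$, which preserves semialgebraic families. By Fact~\ref{f:omin}(ii),
$\mathcal J(N,\mu,\Lambda)$ therefore splits into a uniformly bounded number of points
and intervals on which $\chi$ is $C^2$ and all coordinates of $\dot\chi$ and
$\ddot\chi$ are monotone.

Suppose that such an interval has length $\ell$ in the variable $\ln J$. Since $\chi$
is bounded, the monotonicity of its derivatives gives $\dot\chi=O(1/\ell)$ and
$\ddot\chi=O(1/\ell^2)$ on the middle third. There we also have
$J\mu\le\exp(-\ell/3)$, because $J\mu\le1$ on the whole interval. By case (a) of the
claim, $\ell$ is bounded for each fixed $\Lambda$. Consequently
\[
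\Theta(\Lambda):=\sup\big(\{1\}\cup\{J'/J\mid J\le J'\text{ and }
[J,J']\subseteq\mathcal J(N,\mu,\Lambda)\text{ for some }N,\mu\}\big)
\]
is finite. This function is nondecreasing and semialgebraic. By
Fact~\ref{f:omin}(iii), there is $C$ with $\Theta(\Lambda)\le\Lambda^C$ for all
$\Lambda\ge2$. Each of the boundedly many pieces of $\mathcal J(N,\mu,\Lambda)$ thus
contains $O(\ln\Lambda)$ powers of two.
\end{proof}

\subsection{The rate theorem}

\begin{theorem}\label{t:rate}
Let $T$ be a semialgebraic averaged operator on a finite-dimensional real Hilbert
space, suppose that $v\in\ran(\Id-T)$, and let $z_k=T^kz_0$. Then the following hold:
\begin{enumerate}
\item $\norm{z_k-z_{k+1}-v}=o(1/k)$ and $\norm{z_k-z_{k+1}}^2-\norm v^2=o(1/k^2)$.
\item If $v=0$, then there exists $\theta>0$ such that
$\norm{z_k-z_{k+1}}=O(k^{-1-\theta})$. In particular,
$\sum_k\norm{z_k-z_{k+1}}<\infty$.
\end{enumerate}
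\end{theorem}
\begin{proof}
We may assume that $\nu_k>0$ for all $k$. For $\mu>0$, let $K(\mu)$ be the first index
with $\nu_k\le\mu$. By Lemma~\ref{l:orbit}(ii),
\begin{equation}\label{e:K}
(\forall k\in\NN)\quad k<K(\nu_k/2).
\end{equation}

(i): It suffices to prove that $K(\mu/2)-K(\mu)=o(1/\mu)$ as $\mu\downarrow0$. Indeed,
summing over dyadic values of $\mu$ then gives $K(\mu)=o(1/\mu)$. Hence
$\nu_k=o(1/k)$ by \eqref{e:K}, which implies both assertions.

Suppose to the contrary that $K(\mu/2)-K(\mu)\ge3c/\mu$ for some $c\in\,]0,1]$, along
a sequence $\mu\downarrow0$. We use this $c$ in the definition of a type. Let
$\Lambda_*\ge2$ be a power of two, and let $\eta$ be given for $\Lambda_*$ by
Proposition~\ref{p:twist}(i). Set
\[
L:=\lceil c/\mu\rceil,\qquad N:=K(\mu)+L,\qquad
\mathcal E:=\{i\ge N\mid Na_i>\eta\mu\}.
\]
Then $N\to\infty$, and Lemma~\ref{l:orbit}(i) gives
$|\mathcal E|\le(\eta\mu)^{-1}\sum_{i\ge N}ia_i=o(1/\mu)$. For small $\mu$, every
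$k\in[N,N+L[\,\smallsetminus\,\mathcal E$ satisfies $\nu_k>\mu/2$ and
$2a_k\le\eps\mu^2$, and hence $\norm{u_k}\ge\mu/4$.

We apply Lemma~\ref{l:count} with $K=N$. By Theorem~\ref{t:conv}, $\rho\to0$. So for
small $\mu$, every $J\in\mathcal S$ satisfies $J\mu\le\eta$, and thus $J\le N$. Let
$\Lambda_J\in[\Lambda_*,+\infty]$ be the supremum of the powers of two $\Lambda$ for
which the type $(N,\mu,J,\eta,\Lambda)$ admits no twisted quadruple. Every
$k\in[N,N+L[$ is flat, because indices violating \eqref{e:flat} would give the twisted
quadruple $(t_l,q_l)=(i_l,w_{i_l})$. By Proposition~\ref{p:twist}(ii), for each finite
$\Lambda$ at most $C_2\ln(2\Lambda)$ values of $J$ have $\Lambda_J=\Lambda$. Hence
\[
\sum_{J\in\mathcal S}\Lambda_J^{-1}\le C_3\,\frac{\ln\Lambda_*}{\Lambda_*},
\]
where $C_3$ depends on neither $\mu$ nor $\Lambda_*$. Lemma~\ref{l:count} now gives
\[
\frac c\mu\le L\le(1+C_1)|\mathcal E|+\frac{C_1C_3\ln\Lambda_*}{\Lambda_*\,\mu}.
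\]
Multiplying by $\mu$ and letting $\mu\downarrow0$, we find
$c\le C_1C_3(\ln\Lambda_*)/\Lambda_*$. This is false for large $\Lambda_*$.

\smallskip
(ii): Now $e=0$, $\,w_k=z_k$ and $\nu_k=\norm{u_k}$. Take $c=1$. The conditions on
$t_i$ and $\alpha_i$ in \eqref{e:tw1} are met, for every $\eta$, by choosing
$t_i=N=1/\mu$. Let $\Lambda(r)$ be the infimum of all $\Lambda$ for which some type
with $J\mu\le r$ admits a twisted quadruple. By Proposition~\ref{p:twist}(i),
$\Lambda(r)\to+\infty$ as $r\downarrow0$. Near $0$ this function is either infinite or
semialgebraic, so there is $\alpha\in\,]0,1[$ with $\Lambda(r)>r^{-\alpha}$ for small
$r$.

Apply Lemma~\ref{l:count} with $K=K(\mu)$, $\,\mathcal E=\varnothing$ and
$\Lambda_J=(J\mu)^{-\alpha}$. The orbit is Fej\'er monotone with respect to $\fix T$.
Fact~\ref{f:omin}(iv) therefore gives $\alpha'\in\,]0,1]$ such that
\[
\rho\le2\dist(z_K,\fix T)=O(\mu^{\alpha'}).
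\]
For small $\mu$, every $k\ge K$ is thus flat, and
\[
K(\mu/2)-K(\mu)\le\frac{C_1}\mu\sum_{J\in\mathcal S}(J\mu)^\alpha
=O(\rho^\alpha/\mu)=O(\mu^{\alpha\alpha'-1}).
\]
Summation yields $K(\mu)=O(\mu^{\alpha\alpha'-1})$. By \eqref{e:K},
$\nu_k=O(k^{-1/(1-\alpha\alpha')})$.
\end{proof}

The next example shows that the exponent $1$ is optimal, and that attainment is needed
in both theorems.

\begin{example}\label{ex:sharp}
Let $T=\prox_h$, where $h$ is one of the following semialgebraic convex functions.
\begin{enumerate}
\item If $h(x)=x^p$ with $p\ge4$ even, and $z_0=1$, then $v=0$ is attained and $|u_k|$
has exact order $k^{-1-1/(p-2)}$.
\item Let $h$ be the lower semicontinuous hull of $(t,x)\mapsto-t+x^4/t$ on $t>0$, and
let $z_0=(1,1)$. Then $v=(-1,0)$ is attained and $\norm{u_k}$ has exact order
$k^{-1}(\ln k)^{-3/2}$.
\item If $h(t)=-t-2\sqrt t$ on $t\ge0$, and $z_0=1$, then $v=-1$ is not attained,
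$|u_k|\sim k^{-1/2}$, and $z_k+kv\to+\infty$.
\end{enumerate}
\end{example}
\begin{proof}
(i): From $z_k=z_{k+1}+pz_{k+1}^{p-1}$ we get $z_{k+1}^{2-p}-z_k^{2-p}\to p(p-2)$.
(ii): Every subgradient of $h$ has first coordinate at most $-1$, and $T(1,0)=(2,0)$.
The iteration reads $t_{k+1}=t_k+1+x_{k+1}^4/t_{k+1}^2$ and
$x_k=x_{k+1}+4x_{k+1}^3/t_{k+1}$. Hence $t_k\sim k$ and
$x_{k+1}^{-2}-x_k^{-2}\sim8/k$, so that $x_k\sim(8\ln k)^{-1/2}$.
(iii): Here $\ran(\Id-T)=\,]-\infty,-1[$ and $z_{k+1}=z_k+1+z_{k+1}^{-1/2}$.
\end{proof}

\section{Application to PDHG}\label{s:pdhg}

From now on $T$ is the operator defined by \eqref{e:pdhg}, and we no longer translate
the origin. As in \cite{JMV}, set
\[
\boxed{F(x,y):=f(x)+g^*(y),\quad
S:=\begin{pmatrix}0&\lin^*\\-\lin&0\end{pmatrix},\quad
M:=\begin{pmatrix}\frac1\sigma\Id&-\lin^*\\-\lin&\frac1\tau\Id\end{pmatrix}.}
\]
We equip $Z=X\times Y$ with the inner product $\scal{\cdot}{M\cdot}$, whose norm is
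denoted by $\norm{\cdot}_M$, and we write $v=(v_R,v_D)$. The primal-dual solutions are
the zeros of $\partial F+S$.

\begin{fact}\label{f:pdhg}
The operator $T=(M+\partial F+S)^{-1}M$ is firmly nonexpansive on $Z$, and
$\ran(\Id-T)=M^{-1}\ran(\partial F+S)$.
\end{fact}
\begin{proof}
See \cite[Section~3]{JMV}.
\end{proof}

Thus $v$ is attained exactly when the minimally perturbed optimality system
$Mv\in(\partial F+S)z$ has a solution.

\subsection{General convex and conic problems}

\begin{corollary}\label{c:pdhg}
Suppose that $Mv\in\ran(\partial F+S)$. Then the following hold for every starting
point:
\begin{enumerate}
\item If $f$ and $g$ are definable, then $(x_k+kv_R,\,y_k+kv_D)_{k\in\NN}$ converges.
\item If $f$ and $g$ are semialgebraic, then $z_k-z_{k+1}=v+o(1/k)$.
\item If $f$ and $g$ are semialgebraic and a primal-dual solution exists, then
$\dist(0,(\partial F+S)z_k)=O(k^{-1-\theta})$ for some $\theta>0$.
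\end{enumerate}
\end{corollary}
\begin{proof}
Conjugates and proximal mappings are described by first-order formulas, so $T$ is
definable in any structure in which $f$ and $g$ are. Combine Fact~\ref{f:pdhg} with
Theorems~\ref{t:conv} and~\ref{t:rate}. For (iii), note that
$M(z_{k-1}-z_k)\in(\partial F+S)z_k$.
\end{proof}

\begin{remark}\label{r:scope}\rm
Under the attainment hypothesis, we note the following.
\begin{enumerate}
\item Second-order cone and semidefinite programs are semialgebraic.
Corollary~\ref{c:pdhg}(i) also covers exponential cones and $\log\det$ objectives.
\item Let $\bar w=\lim(z_k+kv)$. The estimate $(z_0-z_k)/k$ of $v$ has error
$(z_0-\bar w)/k+o(1/k)$. On semialgebraic problems, the difference $z_k-z_{k+1}$ is
therefore asymptotically more accurate whenever $\bar w\ne z_0$. The general bounds
recalled in the introduction suggest the opposite order.
\item Theorems~\ref{t:conv} and~\ref{t:rate} apply in the same way to the
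Douglas--Rachford and forward--backward operators, for parameters that make them
averaged.
\end{enumerate}
\end{remark}

\subsection{Feasibility problems and ellipsoid separation}

Let $C\subseteq X$ be nonempty, closed and convex, and let $b\in Y$. For the problem of
finding $x\in C$ with $\lin x=b$, the PDHG operator is
\begin{equation}\label{e:feas}
T(x,y)=\big(x^+,\ y+\tau\lin(2x^+-x)-\tau b\big),\qquad x^+=P_C(x-\sigma\lin^*y).
\end{equation}

\begin{theorem}\label{t:feas}
Let $T$ be given by \eqref{e:feas}, suppose that $C$ is definable, and let $z_0\in Z$.
Then the following are equivalent:
\begin{enumerate}
\item $\norm{\lin x-b}$ attains its minimum over $C$.
\item $v\in\ran(\Id-T)$.
\item $(z_k+kv)_{k\in\NN}$ converges.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Let $\bar x$ be a minimizer and put $r=b-\lin\bar x$. Then
$\lin^*r\in N_C(\bar x)$, so $T^k(\bar x,0)=(\bar x,-k\tau r)$. By \eqref{e:pazy},
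$v=(0,\tau r)=(\Id-T)(\bar x,0)$. This step does not use definability.

(ii)$\Rightarrow$(iii): Apply Theorem~\ref{t:conv}.

(iii)$\Rightarrow$(i): By \eqref{e:pazy} and \eqref{e:feas}, the sequence $(\lin x_k)$
is bounded. Hence $\lin v_R=0$ and $b-\lin x_k\to v_D/\tau$. For $x\in C$ we have
$(\Id-T)(x,0)=(0,\tau(b-\lin x))$, so the projection inequality for $v$ reads
\[
\norm{v_R}^2/\sigma+\norm{v_D}^2/\tau\le\scal{v_D}{b-\lin x}.
\]
Taking $x=x_k$ and letting $k\to\infty$ gives $v_R=0$. The same inequality shows that
$\norm{b-\lin x}\ge\norm{v_D}/\tau$ on $C$. By (iii), $x_k$ converges, and its limit
attains this bound.
\end{proof}

The ellipsoid separation problem asks whether two finite families of ellipsoids can be
strictly separated by a hyperplane. In \cite[Section~6]{JMV} it is reduced to
\eqref{e:feas}, where $C$ is a product of second-order cones and
$C\cap\ker\lin=\{0\}$. It is shown there that $v_D\ne0$ exactly when the families can
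be separated, and that $v_D$ then encodes a separating hyperplane.

\begin{corollary}\label{c:ell}
For every instance of the ellipsoid separation problem and every starting point,
$(x_k,\,y_k+kv_D)_{k\in\NN}$ converges and $y_k-y_{k+1}=v_D+o(1/k)$.
\end{corollary}
\begin{proof}
Since $C\cap\ker\lin=\{0\}$, the function $\norm{\lin x-b}$ is coercive on $C$. By the
proof of Theorem~\ref{t:feas}, $v$ is attained and $v_R=0$. Now apply
Corollary~\ref{c:pdhg}.
\end{proof}

\subsection{An example without definability}

Ryu \cite{Ryu} and Daniilidis, Haddou and Ley \cite{DHL} constructed convex dynamics
whose directions do not converge, the latter by a slow spiral. The following example
also uses a slow spiral. Here the direction does converge, and the rotation takes place
at a bounded distance from a ray.

\begin{example}\label{ex:spiral}
Let $X=Y=\RR^3$ and $\lin=\Id$. There exist a compact convex set $C$ and a point $b$
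such that, for all $\sigma,\tau>0$ with $\sigma\tau<1$, the operator \eqref{e:feas} has
the following properties:
\begin{enumerate}
\item $v\in\ran(\Id-T)$.
\item $(T^kz_0+kv)_{k\in\NN}$ fails to converge for all $z_0$ in a nonempty open set.
\end{enumerate}
\end{example}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Conclusion}

In finite dimensions, attainment of the infimal displacement vector makes the shifted
iterates of a definable averaged operator converge. For semialgebraic operators it also
gives the rate $o(1/k)$ for the differences of iterates, and finite length in the
consistent case. The convergence theorem can fail if either attainment or definability
is removed. Our proof of the rates uses Puiseux expansions and polynomial growth, so it
does not cover exponential cones. It also gives no explicit value of $\theta$. It would
be useful to bound $\theta$ in terms of the singularity degree of a semidefinite
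program.

\appendix
\section{Proof of Example~\ref{ex:spiral}}\label{app}

Identify $\RR^3$ with $\RR\times\mathbb C$, and let
$\omega(s)=(1+100/s)\exp(\mathrm i\ln s)$. For integers $j\ge2$ set
\[
\omega_j:=\omega(j),\qquad d_j:=\omega(j+1)-\omega(j),\qquad
c_j:=\omega(j+1)-3\omega(j)+2\omega(j-1),\qquad g_j:=\scal{\omega_j}{c_j}.
\]
Taylor's formula gives $c_j=-\omega'(j)+\frac32\omega''(j)+O(j^{-3})$. Hence
$j^2g_j\to100-\frac32$ and $j|c_j|\to1$. Also $s|\omega'(s)|\to1$. Fix $j_0\ge10$ such
that, for all $j,m\ge j_0$,
\begin{equation}\label{e:est}
90\le j^2g_j\le100,\qquad
|\scal{\omega_m-\omega_j}{c_j}|\le\frac{4|m-j|}{j\min\{j,m\}} .
\end{equation}
For $j\ge j_0$ define
\[
\alpha_j:=\sum_{l>j}4^{-l}g_l,\qquad p_j:=-(\alpha_j,\,2^{-j}d_j),\qquad
n_j:=(2^j,\,\omega_j).
\]
Let $C$ be the closed convex hull of $\{p_j\mid j\ge j_0\}$, and let $b=(1,0)$.

\smallskip
(i): Since $p_j\to0$ and $\alpha_j>0$, the set $C$ is compact and $P_Cb=0$. By the
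first part of the proof of Theorem~\ref{t:feas}, $v=(0,\tau b)\in\ran(\Id-T)$.

\smallskip
(ii): We first show that
\begin{equation}\label{e:normal}
(\forall j\ge j_0)\quad[n_j,n_{j+1}]\subseteq N_C(p_j).
\end{equation}
Let $j>j_0$ and $m\ge j_0$. Since $c_j=d_j-2d_{j-1}$, we have
$p_j-p_{j-1}=(4^{-j}g_j,-2^{-j}c_j)$, and therefore
\[
\scal{n_m}{p_j-p_{j-1}}
=2^{-j}\big((2^{m-j}-1)g_j-\scal{\omega_m-\omega_j}{c_j}\big).
\]
This number vanishes for $j=m$. By \eqref{e:est}, it is nonnegative for $j<m$. For
$l>m$, summing over $m<j\le l$ gives
\[
\scal{n_m}{p_l-p_m}\le-2^{-m-2}g_{m+1}+\sum_{i\ge1}2^{-m-i}\frac{4i}{m^2}
\le2^{-m}\Big(\frac8{m^2}-\frac{22}{(m+1)^2}\Big)<0 .
\]
Thus $\scal{n_m}{\cdot}$ attains its maximum over $C$ at $p_m$, and also at $p_{m-1}$
if $m>j_0$. This proves \eqref{e:normal}.

For $j\ge j_0$ and $2^j\le k<2^{j+1}$, define $\hat z_k=(\hat x_k,\hat y_k)$ by
\[
\hat x_k:=p_j,\qquad\hat y_k:=-\tau\big(k,\ \omega_j+(2^{-j}k-1)d_j\big).
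\]
Then $-\hat y_k/\tau\in[n_j,n_{j+1}]$. Hence \eqref{e:normal} and \eqref{e:feas} give
\[
T\hat z_k=\big(p_j,\ \hat y_k+\tau(p_j-b)\big)
=\big(p_j,\ \hat y_{k+1}-\tau(\alpha_j,0)\big).
\]
Because $\sum_j(2^j\alpha_j+\norm{p_{j+1}-p_j})<\infty$, it follows that
$\sum_k\norm{T\hat z_k-\hat z_{k+1}}_M<\infty$.

At $k=2^j$, the dual component of $\hat z_k+kv$ equals $-\tau(0,\omega_j)$. The
sequence $(\omega_j)$ clusters at every point of the unit circle. So $(\hat z_k+kv)$
has two cluster points at some distance $\delta>0$ in the norm $\norm{\cdot}_M$. Choose
$K$ with $\sum_{k\ge K}\norm{T\hat z_k-\hat z_{k+1}}_M<\delta/8$, and let
$\norm{z_0-\hat z_K}_M<\delta/8$. By nonexpansiveness,
$\norm{T^kz_0-\hat z_{K+k}}_M<\delta/4$ for all $k$. Therefore $(T^kz_0+kv)_{k\in\NN}$
has two cluster points at distance at least $\delta/2$. \qed

\end{document}
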